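\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rest}{\mathrm{rest}}

\title{An inverse theorem for the spectral norm of third-order tensors\\ and the best rank-one approximation ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial of degree $16$ that detects large rank-one components of a real $n\times n\times n$ tensor, with constants independent of $n$. Suppose that the three flattenings of the tensor have operator norm at most one. Then this polynomial is at least a constant times $n$ exactly when the tensor has linearly many orthogonal rank-one components of constant size. The loss in the constants is doubly exponential in one direction and polynomial in the other. As an application, we determine the order of the amount by which the best rank-one approximation ratio exceeds its trivial lower bound. For fixed $t\geq1$ and large $n$, the ratio of real $n\times n\times\lceil tn\rceil$ tensors is $(1+\Theta(t^{-1/2}))/n$, with absolute implied constants. For $t=1$ it is at least $(\sqrt2-o(1))/n$.
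\end{abstract}

\section{Introduction}

Many methods for compressing multiway data extract rank-one terms from a tensor one after another. For matrices, traces of powers tell in advance whether there are many large terms to extract. For tensors of order three no such description is available in general, and finding even the largest term is NP-hard \cite{HL}.

Let $\R^{\mathbf n}=\R^{n_1}\otimes\dots\otimes\R^{n_d}$ with $n_1\le\dots\le n_d$. We write $\|T\|$ for the Frobenius norm of a tensor or a matrix, and
\[
\|T\|_\infty\ :=\ \max_{\|x^1\|=\dots=\|x^d\|=1}\langle T,x^1\otimes\dots\otimes x^d\rangle
\]
for the \emph{spectral norm}. Subtracting a best rank-one approximation lowers $\|T\|^2$ by $\|T\|_\infty^2$. The worst case is described by the \emph{best rank-one approximation ratio} \cite{Qi},
\begin{equation}\label{eq:trivial}
\cA(\R^{\mathbf n})\ :=\ \min_{T\neq0}\frac{\|T\|_\infty}{\|T\|}\ \geq\ \frac1{\sqrt{n_1\cdots n_{d-1}}}.
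\end{equation}
Kozhasov and Tonelli-Cueto \cite{KT}, following \cite{CKP,LNSU}, used random tensors to show that the trivial bound \eqref{eq:trivial} is correct up to a factor $10\sqrt{d\ln d}$. Their argument produces tensors of small spectral norm, but does not say what an arbitrary such tensor looks like. We prove that a small spectral norm forces certain explicit polynomials to be small, and deduce lower bounds on the ratio.

\subsection{Tensors of order three}

We call a tensor \emph{tame} if all its flattenings have operator norm at most one. This is only a choice of scale, and it is easy to compute. A tame $T\in(\R^n)^{\otimes3}$ has $\|T\|_\infty\le1$ and $\|T\|^2\le n$. Its spectral norm may be of order $\|T\|/n$, as for a random tensor, or equal to one, as for $\sum_ie_i\otimes e_i\otimes e_i$.

For an $n^2\times n^2$ matrix $X$, let $X^\tau$ be its \emph{partial transpose}, $(X^\tau)_{ij,kl}:=X_{il,kj}$. With $T=(t_{ija})$ we associate the symmetric matrices $R$ and $\Gamma$ and the number $\cU(T)$ given by
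\begin{equation}\label{eq:U}
R_{ij,kl}\ :=\ \sum_at_{ija}t_{kla},\qquad \Gamma\ :=\ R^\tau,\qquad \cU(T)\ :=\ \tr\Big[\big((\Gamma^2)^\tau\big)^4\Big].
\end{equation}
Then $\cU$ is a form of degree $16$ that is invariant under $O(n)^3$ and can be evaluated in $O(n^6)$ operations. For tame $T$ it lies in $[0,n]$. Our main result is the following.

\begin{theo}\label{thm:inverse}
There is an absolute constant $C$ such that the following holds for all $n$, all tame $T\in(\R^n)^{\otimes3}$ and all $0<\varepsilon\le1$, with
\[
\delta(\varepsilon)\ :=\ \exp\big(-\exp(C\varepsilon^{-63})\big).
\]
\begin{enumerate}
\item If $\cU(T)\ge\varepsilon n$, then $\|T\|_\infty\ge\delta(\varepsilon)$. Moreover, there are $k\ge\varepsilon n/2304$ and orthonormal systems $(x_i)_{i\le k}$, $(y_i)_{i\le k}$, $(z_i)_{i\le k}$ with
\[
\langle T,x_i\otimes y_i\otimes z_i\rangle\ \ge\ \delta(\varepsilon),\qquad i=1,\dots,k.
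\]
If $T$ is symmetric, one can take $x_i=y_i=z_i$.
\item Conversely, if three orthonormal systems of $k$ vectors satisfy $\langle T,x_i\otimes y_i\otimes z_i\rangle\ge\varepsilon$ for all $i$, then $\cU(T)\ge\varepsilon^{16}k$.
\end{enumerate}
\end{theo}

Thus a single polynomial detects whether a fixed fraction of $T$, however small, is explained by an orthogonally decomposable tensor. Apart from tameness, nothing is assumed about the rest of $T$. In terms of the ratio of norms, $\cU(T)\ge\varepsilon n$ raises the guarantee $1/n$ of \eqref{eq:trivial} to $\delta(\varepsilon)/\sqrt n$.

The closest earlier results known to us concern tensors that are exactly or nearly orthogonally decomposable. Boralevi, Draisma, Horobe\c t and Robeva \cite{BDHR} characterize the exact case by equations of degree at most four. Ma, Shi and Steurer \cite{MSS} recover an orthogonal decomposition when the error has a flattening of small operator norm. Theorem~\ref{thm:inverse} is instead in the spirit of the inverse theorems for Gowers norms \cite{GT}, and of the theorem of Gowers and Long \cite{GL} on operations that are associative a small fraction of the time.

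The same proof controls the odd moments of $\Gamma$. The first of them, $\tr\Gamma^3$, is the invariant of three-party states introduced by Kempe \cite{Kempe}.

\begin{theo}\label{thm:odd}
Let $T\in(\R^n)^{\otimes3}$ be tame and $0<\varepsilon\le1$. If $|\tr\Gamma^j|\ge\varepsilon n$ for some odd $j\ge3$, then $\|T\|_\infty\ge\delta(\varepsilon^4)$.
\end{theo}

\begin{remark}
View $R$ as a tensor of order four. It is not enough that two of its three balanced flattenings have many large singular values. For the tame tensor $r^{-1/2}\tr(XYZ)$ on $r\times r$ matrices, with $n=r^2$, two of them have $n$ singular values equal to one, and yet $\|T\|_\infty=n^{-1/4}$. The formula \eqref{eq:U} is designed to involve all three.
\end{remark}

\subsection{General tensors}

Li, Nakatsukasa, Soma and Uschmajew \cite{LNSU} showed that \eqref{eq:trivial} is an equality for $n\times n\times n$ tensors only when $n=1,2,4,8$, without estimating the difference otherwise. For tensors with entries $\pm1$, Pellegrino and Raposo \cite{PR} improve \eqref{eq:trivial} by a factor $1+c/\log^4n$. Theorem~\ref{thm:odd} lets us determine the order of the difference.

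\begin{theo}\label{thm:ratio}
For every $d\ge3$, $t\ge1$ and $\eta>0$ there is $n_0$ with the following property. If $n_1\le\dots\le n_d$, $n_{d-2}\ge n_0$ and $n_d\le t\,n_{d-2}$, then, with $\alpha:=n_{d-1}/n_d$,
\[
1+\max\Big\{\alpha^{2/3},\ \tfrac12\alpha^{1/2}\Big\}-\eta\ \le\ n_1\cdots n_{d-1}\,\cA(\R^{\mathbf n})^2\ \le\ \big(1+(d-1)\alpha^{1/2}\big)^2+\eta.
\]
In particular, for fixed $t\geq 1$ and $n\to\infty$,
\[
1+\frac1{5\sqrt t}-o(1)\ \le\ n\,\cA\big(\R^{(n,n,\lceil tn\rceil)}\big)\ \le\ 1+\frac2{\sqrt t}+o(1),
\]
and $n\,\cA(\R^{(n,n,n)})\ge\sqrt2-o(1)$.
\end{theo}

The upper bound is the standard one for Gaussian tensors. The lower bound shows that, for fixed $d$ and in these formats, no construction reduces the excess over \eqref{eq:trivial} by more than a constant factor. Equality in \eqref{eq:trivial} for $n\times n\times m$ tensors amounts to a real composition formula with $m$ squares \cite{LNSU}, so such formulas need $m/n\to\infty$.

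\begin{remark}
We do not determine the optimal constants. For $n\times n\times n$ tensors a gap remains between $\sqrt2$ and the upper bound, about $2.87$, that follows from \cite{DM}. We also have no reason to think that the doubly exponential loss in Theorem~\ref{thm:inverse} is necessary.
\end{remark}

\subsection*{Organization}

Section~\ref{sec:prelim} collects the tools. In Section~\ref{sec:inverse} we prove Theorems~\ref{thm:inverse} and~\ref{thm:odd}, and in Section~\ref{sec:ratio} we prove Theorem~\ref{thm:ratio}.

The main argument is entropic. From a tensor with large $\cU(T)$ we build a quantum state on a regular tree in which neighbouring sites nearly determine each other. If $\|T\|_\infty$ is small, an inequality of Brand\~ao, Christandl and Yard \cite{BCY} shows that many disjoint groups of sites cannot all nearly determine a given site. We apply this to the exponentially many pairs of sites with a given midpoint. The entropy per unit distance must then drop by a constant whenever the distance doubles, which cannot go on for long.

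Several ideas are borrowed. The state is glued with the transpose channel of Petz \cite{Petz}, and the entropy across an edge is a reflected entropy \cite{DF}. Comparing the branching of a tree with the decay of correlations along it comes from broadcasting on trees \cite{EKPS}. The entropy per unit distance imitates the asymptotic entropy of a random walk \cite{KV}.

\section{Preliminaries}\label{sec:prelim}

In this section we set up a calculus for contractions and recall some entropy inequalities.

\subsection{Tame tensors and splittings}

The factors of a tensor product are called \emph{legs}, and all our tensors have at least two. A partition $I|J$ of the legs into two nonempty sets defines a flattening, and \emph{tame} refers to all of these. If a tame tensor $S$ has a leg of dimension $n$, then $\|S\|^2\le n$.

A \emph{join} of two tensors is their contraction along a nonempty set of legs that leaves at least one leg of each uncontracted. We say that $S$ \emph{splits along $I|J$} if it is a join of two tame tensors whose uncontracted legs are $I$ and $J$. A \emph{crossing} is a tensor in $(\R^n)^{\otimes4}$ that splits along all three pairings of its legs. Part (a) below is the familiar method of bounding a network by orienting it, compare \cite{MS}.

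\begin{lem}\label{lem:calc}
\begin{enumerate}
\item[(a)] A join of tame tensors is tame.
\item[(b)] If $S$ splits along $I|J$ and both $I$ and $J$ contain a leg of dimension $n$, then the flattening $I|J$ of $S$ has nuclear norm at most $n$.
\item[(c)] If $S$ splits along $I|J$ and $S'$ is tame, then a join of $S$ and $S'$ that contracts only legs in $J$ splits along $I|\rest$.
\item[(d)] Let $S$ and $S'$ split along $I|J$ and $I'|J'$. Contract at least one leg of $I$ with a leg of $I'$, at least one leg of $J$ with a leg of $J'$, and no legs in any other way. The result splits along the partition into the remaining legs of $I\cup I'$ and those of $J\cup J'$, provided both sets are nonempty.
\item[(e)] Let $S,S'\in(\R^n)^{\otimes4}$ be contracted along two legs. If each of them splits along both pairings that separate these two legs, then the result is a crossing. In particular, this holds if $S$ and $S'$ are crossings.
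\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $I|J$ partition the legs of a join of $S$ and $S'$. After possibly exchanging $I$ and $J$, the set $I$ contains a leg of $S$ and $J$ contains a leg of $S'$. Regard $S$ as a map from its legs in $I$ to all its other legs. Regard $S'$ as a map from its contracted legs and its legs in $I$ to its legs in $J$. The flattening $I|J$ is the composition of these two maps, each tensored with an identity.

(b) The flattening is a product of two matrices of Frobenius norm at most $\sqrt n$.

(c), (d) Write $S$ as a join of $X$ and $Y$, with uncontracted legs $I$ and $J$, and in (d) write $S'$ likewise as a join of $X'$ and $Y'$. For (c), join $Y$ with $S'$. For (d), join $X$ with $X'$ and $Y$ with $Y'$. These are joins because the legs linking $X$ to $Y$ and $X'$ to $Y'$ are still free. The results are tame by (a).

(e) One splitting holds by definition, and the other two follow from (d).
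\end{proof}

\subsection{Entropy}

A \emph{state} is a positive semidefinite operator of trace one on a tensor product of finite-dimensional complex Hilbert spaces. Real spaces are complexified, and a unit vector is identified with the projection onto it. We write $\omega_A$ for a marginal of a state $\omega$, and
\begin{gather*}
H(A):=-\tr\omega_A\ln\omega_A,\qquad H(A|B):=H(AB)-H(B),\\
I(A;B|E):=H(A|E)-H(A|BE).
\end{gather*}
For disjoint systems, strong subadditivity \cite{LR} has the two forms
\begin{equation}\label{eq:ssa}
I(A;B|E)\ \ge\ 0,\qquad H(A|B)+H(A|E)\ \ge\ 0.
\end{equation}
The sandwiched R\'enyi divergence of order two dominates the relative entropy \cite{MDSFT}. So, if $\sigma\geq0$ acts on $B$ and its range contains that of $\omega_B$, then
\begin{equation}\label{eq:renyi}
\ln\tr\big(\omega_{AB}\,\sigma^{-1/2}\omega_{AB}\,\sigma^{-1/2}\big)\ \ge\ \tr\omega_{AB}(\ln\omega_{AB}-\ln\sigma)\ \ge\ -H(A|B)-\ln\tr\sigma .
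\end{equation}
Here and below, inverses are taken on the range.

A state on $AB$ is \emph{separable} if it is a convex combination of product states. A \emph{one-way test} is an operator $F=\int E_x\otimes F_x\,dx$, where $E_x\ge0$, $\int E_x\,dx=I$ and $0\le F_x\le I$. By Carath\'eodory's theorem the integral can be replaced by a finite sum. The following is the main theorem of \cite{BCY}, written with natural logarithms; see also \cite{LW}.

\begin{theo}[Brand\~ao, Christandl, Yard]\label{thm:bcy}
For every state $\omega$ on $ABE$ there is a separable state $\varsigma$ on $AB$ such that $|\tr F(\omega_{AB}-\varsigma)|\le\sqrt{2I(A;B|E)}$ for all one-way tests $F$.
\end{theo}

\section{Lower bounds on the spectral norm}\label{sec:inverse}

In this section we prove Theorems~\ref{thm:inverse} and~\ref{thm:odd}. Both follow from the next proposition, which is obtained by combining Propositions~\ref{prop:vertex}, \ref{prop:tree} and~\ref{prop:mono}.

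\begin{prop}\label{prop:main}
Let $T\in(\R^n)^{\otimes3}$ be tame, $j\ge1$ and $P:=(\Gamma^{2j})^\tau$. If $\tr P^4\ge\varepsilon n$ with $\varepsilon>0$, then $\|T\|_\infty\ge\exp(-\exp(C_0\varepsilon^{-63}))$, where $C_0=288\cdot64$.
\end{prop}

Until the end of Subsection~\ref{sub:doubling} we keep these assumptions and put
\[
\delta\ :=\ \|T\|_\infty,\qquad L\ :=\ P^4.
\]

\subsection{A tensor with four pairs of legs}

\begin{lem}\label{lem:P}
The matrix $P$ is tame as a tensor of order four, and $P^2$, $L$, $L^2$ are crossings. Moreover, $\tr P^2\le n$, and $\|(x^*\otimes I)L\|_\op\le\sqrt2\,\delta$ for all unit vectors $x\in\mathbb C^n$.
\end{lem}

\begin{prop}\label{prop:vertex}
There is a tame tensor $\xi$ with eight legs $p_c,q_c$, $c=0,1,2,3$, of dimension $n$, such that:
\begin{enumerate}
\item $\|\xi\|^2=\gamma n$ with $\varepsilon^{63}\le\gamma\le1$;
\item for each $c=0,1,2,3$, the tensor $\xi$ is obtained by applying $L$ to two legs of a tame tensor $\eta_c$, and the two output legs are $(p_c,q_c)$;
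\item for each $c=1,2,3$, the tensor $\xi$ splits along $\{p_0,p_c\}|\rest$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Lemma~\ref{lem:P}]
Call the row legs of a power of $\Gamma$ the legs $1,2$, and its column legs $3,4$. By definition $\Gamma$ is a join of two copies of $T$, and it splits along $14|23$. By Lemma~\ref{lem:calc}(d), $\Gamma^2$ splits along $13|24$, and so does $\Gamma^{2j}$. As a product of two tame matrices, $\Gamma^{2j}$ also splits along $12|34$.

The symmetric matrix $P$ is the flattening $14|32$ of $\Gamma^{2j}$. So it is tame and $\tr P^2=\|P\|^2\le n$. Both splittings above separate leg $2$ from leg $3$. Hence Lemma~\ref{lem:calc}(e) shows that $P^2=PP^{\mathsf T}$ is a crossing, and then that $L$ and $L^2$ are crossings.

Let $x$ be a real unit vector. Contracting the first leg of $T$ with $x$ gives a matrix of operator norm at most $\delta$. Joining it first with $T$ and then with $\Gamma^{2j-1}$, we see that $\Gamma^{2j}$, contracted with $x$ in leg $1$, is $\delta$ times a tame tensor. Thus $\|(x^{\mathsf T}\otimes I)P\|_\op\le\delta$. The same holds for $L=P\cdot P^3$. For complex $x$, treat the real and imaginary parts separately.
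\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vertex}]
Join two copies of $L$ to form the $n^4\times n^2$ matrix
\[
\mu_{pqp'q',\,ll'}\ :=\ \sum_rL_{pq,lr}\,L_{p'q',l'r},
\]
and put $G:=\mu^{\mathsf T}\mu$ and $\xi:=\mu\,G\mu^{\mathsf T}$. Name the legs of the left factor $\mu$ as $p_0,q_0,p_1,q_1,l,l'$, and those of the right factor as $p_2,q_2,p_3,q_3,m,m'$. All these tensors are tame by Lemma~\ref{lem:calc}(a). Since
\begin{equation}\label{eq:G}
G_{ll',mm'}\ =\ \sum_{r,s}(L^2)_{lr,ms}\,(L^2)_{l'r,m's},
\end{equation}
Lemma~\ref{lem:calc}(e) shows that $G$ is a crossing.

\emph{Part 1.} For a matrix $X$ of nuclear norm at most $n$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\tr(XX^{\mathsf T})^2\ \ge\ \|X\|^6/n^2.
\end{equation}
Let $X_{lm,rs}:=(L^2)_{lr,ms}$. Its nuclear norm is at most $n$ by Lemma~\ref{lem:calc}(b). By Jensen's inequality,
\[
\|X\|^2\ =\ \tr P^{16}\ \ge\ (\tr P^4)^7/(\tr P^2)^6\ \ge\ \varepsilon^7n.
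\]
By \eqref{eq:G}, $G$ is a rearrangement of $XX^{\mathsf T}$, so $\|G\|^2\ge\varepsilon^{21}n$. Also $G\ge0$ and $\tr G=\|\mu\|^2\le n$. Applying \eqref{eq:holder} to $G$ gives $\|\xi\|^2=\tr G^4\ge\varepsilon^{63}n$. Tameness gives $\gamma\le1$.

\emph{Part 2.} Let $\eta_1$ be what remains of $\xi$ when the copy of $L$ carrying $(p_1,q_1)$ is removed. It is the join, along $l$, of the copy of $L$ carrying $(p_0,q_0)$ with the tame tensor $G\mu^{\mathsf T}$. So it is tame. The other three cases are symmetric.

\emph{Part 3.} The copy of $L$ carrying $(p_0,q_0)$ splits along $p_0r|q_0l$, so $\eta_1$ splits along $\{p_0,r\}|\rest$ by Lemma~\ref{lem:calc}(c). The removed copy splits along $p_1r|q_1l'$. Lemma~\ref{lem:calc}(d) now gives the case $c=1$.

Next, by Lemma~\ref{lem:calc}(c), the left factor $\mu$ splits along $\{p_0,l\}|\rest$. The right factor splits along $\{p_2,m\}|\rest$ and along $\{p_3,m'\}|\rest$. The crossing $G$ splits along $lm|l'm'$ and along $lm'|l'm$. Two applications of Lemma~\ref{lem:calc}(d) give each of the cases $c=2,3$.
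\end{proof}

\subsection{A state on a tree}

For $c=1,2,3$, let $\xi_c$ be the flattening of $\xi$ with columns indexed by $(p_c,q_c)$, and put
\[
\rho_c\ :=\ \xi_c^{\mathsf T}\xi_c,\qquad V_c\ :=\ \xi_c\,\rho_c^{-1/2}.
\]
Then $V_c$ is a partial isometry whose initial space is the range of $\rho_c$.

Colour the edges of the infinite $3$-regular tree with $1,2,3$ so that every vertex meets all three colours. Given a finite subtree, place a copy of $\xi$ at each vertex. For each edge of colour $c$, contract the pairs $(p_c,q_c)$ of its two endpoints, inserting $\rho_c^{-1/2}$ between them. Divide by $\sqrt{\gamma n}$ and call the result $\Psi$.

Starting from $\xi/\sqrt{\gamma n}$ at any vertex, we obtain $\Psi$ by attaching one vertex at a time. Each step applies some $V_c$ to a free pair $(p_c,q_c)$, on which the current vector is supported in the range of $\rho_c$. Hence $\Psi$ is a unit vector, and enlarging the subtree does not change its marginals on the legs $p_0$.

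Let $A_v$ be the leg $p_0$ at the vertex $v$. A \emph{group} is a finite collection of the systems $A_v$. We have defined consistent states $\omega$ on all groups, and they are invariant under colour-preserving automorphisms of the tree. Put
\[
h\ :=\ 64/\gamma.
\]

\begin{prop}\label{prop:tree}
Let $v$ be a vertex and $A:=A_v$.
\begin{enumerate}
\item[(a)] $H(A)\ge\ln n-h$.
\item[(b)] If $u$ is adjacent to $v$, then $H(A_uA_v)\le\ln n+h$.
\item[(c)] For every group $B$ not containing $A$ there is $\sigma\ge0$ on $B$, with $\tr\sigma\le1/\gamma$, such that
\[
\omega_B\le\sigma,\qquad \omega_{AB}\le I\otimes\sigma,\qquad (x^*\otimes I)\,\omega_{AB}\,(x\otimes I)\le2\delta^2\sigma
\]
for all unit vectors $x\in\mathbb C^n$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Since $\xi$ is tame, $\omega_A\le I/(\gamma n)$.

(b) Let $c$ be the colour of the edge $uv$ and $\varrho:=\xi_c\xi_c^{\mathsf T}$. For the subtree $\{u,v\}$ we have
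\[
\sqrt{\gamma n}\,\Psi\ =\ \xi_c\,\rho_c^{-1/2}\xi_c^{\mathsf T}\ =\ \varrho^{1/2}.
\]
For a matrix $X$ of the same shape as $\varrho$, let $\widehat X$ be its flattening that separates the two legs $p_0$ from all other legs. Then $H(A_uA_v)$ is the Shannon entropy of the squared singular values $\pi_1\ge\pi_2\ge\dots$ of $\widehat\Psi$.

By Proposition~\ref{prop:vertex}(3) and Lemma~\ref{lem:calc}(d), $\varrho$ splits along this partition, and then so do all its powers. Therefore
\begin{equation}\label{eq:nuc}
\widehat{\varrho^{\,i}}\ \text{ has nuclear norm at most $n$ for every } i\ge1.
\end{equation}
By Proposition~\ref{prop:vertex}(2), $\rho_c\le L^2=P^8$. Hence $\tr\varrho^{1/4}=\tr\rho_c^{1/4}\le\tr P^2\le n$.

We now approximate $\varrho^{1/2}$ by polynomials in $\varrho$, using the Fourier series
\[
|\sin\theta|\ =\ \frac8\pi\sum_{i\ge1}\frac{\sin^2i\theta}{4i^2-1}.
\]
The sum of its first $D$ terms is $f_D(\sin^2\theta)$ for a polynomial $f_D$ without constant term, and
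\[
0\ \le\ \sqrt y-f_D(y)\ \le\ \min\{\sqrt y,\,1/D\},\qquad y\in[0,1].
\]
We have $\sin^2i\theta=\frac12(1-\mathrm{Ch}_i(1-2\sin^2\theta))$, where $\mathrm{Ch}_i$ is the Chebyshev polynomial. The absolute values of the coefficients of $\mathrm{Ch}_i(1-2y)$ sum to $\mathrm{Ch}_i(3)\le6^i$, so those of $f_D$ sum to at most $6^D$. Since $0\le\varrho\le I$,
\[
\|\varrho^{1/2}-f_D(\varrho)\|^2\ \le\ \tr\min\{\varrho,D^{-2}\}\ \le\ D^{-3/2}\tr\varrho^{1/4}\ \le\ nD^{-3/2}.
\]
By \eqref{eq:nuc}, $\widehat{f_D(\varrho)}$ has nuclear norm at most $6^Dn$. Its squared distance to the matrices of rank at most $100^Dn$ is thus at most $(6^Dn)^2/(100^Dn)\le nD^{-3/2}$. The triangle inequality gives
\[
\sum_{i>100^Dn}\pi_i\ \le\ \frac4\gamma\,D^{-3/2},\qquad D\ge1.
\]
Let $D(i)$ be the least $D\ge1$ with $i\le100^Dn$. Then $\sum_i\pi_iD(i)\le1+4\zeta(3/2)/\gamma\le12/\gamma$. The weights $w_i:=200^{-D(i)}/n$ have sum at most one. Hence
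\[
H(A_uA_v)\ \le\ -\sum_i\pi_i\ln w_i\ \le\ \ln n+\frac{12\ln200}\gamma\ \le\ \ln n+h.
\]

(c) Grow $\Psi$ from the vertex $v$. Let $\Psi'$ be the result of applying the same partial isometries to $\eta_0/\sqrt{\gamma n}$ instead of $\xi/\sqrt{\gamma n}$. Then $\|\Psi'\|^2\le1/\gamma$. Also $\Psi=(L\otimes I)\Psi'$, where $L$ acts on a pair of legs $W$ and outputs the legs $(p_0,q_0)$ at $v$. Let $\omega'$ be the marginal of $\Psi'\Psi'^*$ on $WB$, and put $\sigma:=\tr_W\omega'$.

The first inequality follows from $\|L\|_\op\le1$, and the third from Lemma~\ref{lem:P}. For the second, write
\[
\omega_{AB}\ =\ \sum_q(L_q\otimes I)\,\omega'\,(L_q\otimes I)^*,\qquad (L_q)_{p,w}:=L_{pq,w}.
\]
By tameness, the Gram matrix of the $L_q$ is at most $I$. After an orthogonal change of basis in $q$, we therefore have $L_q=s_qN_q$ with $0\le s_q\le1$ and $N_q$ orthonormal. Complete the $N_q$ to an orthonormal basis of the space of maps $W\to A$. The sum of $(N\otimes I)\,\omega'\,(N\otimes I)^*$ over this basis is $I\otimes\sigma$, which proves the claim.
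\end{proof}

\subsection{Estimates for the conditional entropy}

The next proposition says that, if $\delta$ is small, only few disjoint groups can nearly determine $A_v$.

\begin{prop}\label{prop:mono}
Let $A:=A_v$. Every group $B$ not containing $A$ satisfies $H(A|B)\ge-h$. If $B_1,\dots,B_k$, $k\ge3$, are disjoint groups not containing $A$, and $H(A|B_i)\le t$ for all $i$, then $t\geq0$ and
\[
\gamma e^{-t}\ \le\ 2\delta^2+8\Big(\frac{2t}{k-2}\Big)^{1/4}.
\]
\end{prop}

\begin{proof}
Fix $B$, and let $\sigma$ be given by Proposition~\ref{prop:tree}(c). Put
\[
J\ :=\ \sigma^{-1/2}\omega_{AB}\,\sigma^{-1/2},\qquad \bar J\ :=\ \tr_AJ,\qquad J_x\ :=\ (x^*\otimes I)J(x\otimes I).
\]
Then $0\le J\le I$, $\bar J\le I$, and $J_x\le2\delta^2I$ for unit vectors $x$. By \eqref{eq:renyi},
\begin{equation}\label{eq:Jlower}
\gamma e^{-H(A|B)}\ \le\ \tr J\omega_{AB}\ \le\ 1.
\end{equation}
This gives $H(A|B)\ge\ln\gamma\ge-h$.

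Let $E$ be a group disjoint from $AB$. Take $\varsigma$ from Theorem~\ref{thm:bcy} and put $\Delta:=\min\{1,\sqrt{2I(A;B|E)}\}$. We compare $\omega_{AB}$ with $\varsigma$ using a truncated form of $J$. Let $dx$ be the uniform probability measure on the unit sphere of $\mathbb C^n$. For $K>0$ put
\[
F\ :=\ \int n\,xx^*\otimes\min\{nJ_x,K\}\,dx .
\]
Then $F/K$ is a one-way test, so $\tr F(\omega_{AB}-\varsigma)\le K\Delta$. By the computation in Appendix~\ref{app},
\begin{equation}\label{eq:moments}
\int n^2\,xx^*\otimes J_x\,dx\ =\ \frac n{n+1}\big(J+I\otimes\bar J\big),\qquad \int n^3\,xx^*\otimes J_x^2\,dx\ \le\ 6I.
\end{equation}
Since $y-y^2/(4K)\le\min\{y,K\}\le y$, we get
\[
\frac n{n+1}\big(J+I\otimes\bar J\big)-\frac3{2K}I\ \le\ F\ \le\ \frac n{n+1}\big(J+I\otimes\bar J\big).
\]
It follows that $\tr(J+I\otimes\bar J)(\omega_{AB}-\varsigma)\le2K\Delta+3/K$. The operator $I\otimes\bar J$ is itself a one-way test, and $\tr J\varsigma\le2\delta^2$ because $\varsigma$ is separable. Therefore
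\[
\tr J\omega_{AB}\ \le\ 2\delta^2+\Delta+2K\Delta+3/K.
\]
Take $K=\Delta^{-1/2}$, or let $K\to\infty$ if $\Delta=0$. With \eqref{eq:Jlower} this gives
\begin{equation}\label{eq:cmi}
\gamma e^{-H(A|B)}\ \le\ 2\delta^2+6\sqrt\Delta\ \le\ 2\delta^2+8\,I(A;B|E)^{1/4}.
\end{equation}
Finally, by \eqref{eq:ssa},
\begin{align*}
0\ \le\ \sum_{i=2}^{k-1}I(A;B_i|B_1\cdots B_{i-1})\ &=\ H(A|B_1)-H(A|B_1\cdots B_{k-1})\\
&\le\ H(A|B_1)+H(A|B_k)\ \le\ 2t.
\end{align*}
Apply \eqref{eq:cmi} to the smallest term of this sum.
\end{proof}

\subsection{Doubling the distance}\label{sub:doubling}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The entropy $H(A_uA_v)$ depends only on the sequence of colours along the path from $u$ to $v$. Let $s(m)$ be the average of $H(A_uA_v)-\ln n$ over all sequences of $m$ colours in which consecutive colours differ. By Propositions~\ref{prop:tree} and~\ref{prop:mono},
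\begin{equation}\label{eq:sbounds}
s(1)\ \le\ h,\qquad s(m)\ \ge\ -2h\quad\text{for all } m\ge1.
\end{equation}

Fix $v$ and $m\geq1$. Consider the ordered pairs $(u,w)$ of vertices that are at distance $m$ from $v$ and lie in different branches at $v$. Let $t_m$ be the average of $H(A_v|A_uA_w)$ over these pairs. Strong subadditivity gives
\[
H(A_v|A_uA_w)\ \le\ H(A_uA_v)+H(A_vA_w)-H(A_v)-H(A_uA_w).
\]
The pairs correspond bijectively to the admissible colour sequences of length $2m$, and each half of a uniform such sequence is uniform. Averaging, we get
\begin{equation}\label{eq:tupper}
t_m\ \le\ 2s(m)-s(2m)+h.
\end{equation}

We claim that
\begin{equation}\label{eq:tlower}
t_m\ \ge\ \frac m{24}-2h\qquad\text{whenever }\ \delta^2\le2^{-m/4}.
\end{equation}
For $m\le3$ this follows from $t_m\ge-h$. Let $m\ge4$. Each branch has $2^{m-1}$ vertices at distance $m$ from $v$, so our set of pairs is a disjoint union of perfect matchings between two branches. On one of these matchings the average of $H(A_v|A_uA_w)$ is at most $t_m$. The numbers $H(A_v|A_uA_w)+h$ are nonnegative. By Markov's inequality, at least $k:=2^{m-2}$ pairs of this matching satisfy
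\[
H(A_v|A_uA_w)\ \le\ t\ :=\ 2(t_m+h).
\]
These pairs are disjoint, and $k-2\ge2^{m-3}$. Proposition~\ref{prop:mono} gives
\[
\gamma e^{-t}\ \le\ 2\delta^2+16\,t^{1/4}2^{-m/4}\ \le\ 18\,e^t\,2^{-m/4}.
\]
Thus $4(t_m+h)=2t\ge\frac14m\ln2-\ln(18/\gamma)\ge m/6-h$, which implies \eqref{eq:tlower}.

Put $\ell:=\lfloor288h\rfloor+1$ and suppose that $\delta\le2^{-2^{\ell-4}}$. Then \eqref{eq:tlower} applies to $m=1,2,4,\dots,2^{\ell-1}$. Together with \eqref{eq:tupper} it gives
\[
\frac{s(m)}m-\frac{s(2m)}{2m}\ \ge\ \frac1{48}-\frac{3h}{2m}.
\]
Summing over these $m$ and using \eqref{eq:sbounds}, we obtain $3h\ge\ell/48-3h$. This contradicts $\ell>288h$. Hence $\delta>2^{-2^{\ell-4}}\ge\exp(-\exp(288h))$, and $h\le64\,\varepsilon^{-63}$.
\end{proof}

\subsection{Proofs of the inverse theorems}

We take $C:=4^{63}C_0$.

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Put $P:=(\Gamma^2)^\tau$, so that $\sqrt{\cU(T)}=\|P^2\|$. Let $T'$ be another tame tensor, with matrices $R',\Gamma',P'$. All these matrices have operator norm at most one, and partial transposition preserves the Frobenius norm. Hence
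\[
\|P^2-P'^2\|\ \le\ 2\|\Gamma^2-\Gamma'^2\|\ \le\ 4\|R-R'\|\ \le\ 8\|T-T'\|.
\]

Suppose that $\cU(T)\ge\varepsilon n$ and that $k\le\varepsilon n/2304$ triples have been chosen, possibly none. Let $T'$ be obtained from $T$ by projecting each leg onto the orthogonal complement of the $k$ vectors chosen in it. Then $T'$ is tame and $\|T-T'\|\le3\sqrt k$. So
\[
\sqrt{\cU(T')}\ \ge\ \sqrt{\varepsilon n}-24\sqrt k\ \ge\ \tfrac12\sqrt{\varepsilon n}.
\]
Proposition~\ref{prop:main} gives $\|T'\|_\infty\ge\delta(\varepsilon)$. A maximizer for $T'$ lies in the three complements, where $T'$ agrees with $T$, and it provides the next triple. If $T$ is symmetric and the three systems agree, then $T'$ is symmetric. By Banach's theorem \cite{Banach}, the new triple can then be taken of the form $(x,x,x)$. This proves the first part.

For the converse, orthogonal invariance lets us assume that $t_{iii}\ge\varepsilon$ for $i\le k$. Partial transposition fixes the entries with index $(ii,ii)$, and $(X^2)_{ii,ii}\ge(X_{ii,ii})^2$ for symmetric $X$. We get in turn
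\[
\Gamma_{ii,ii}\ge\varepsilon^2,\qquad P_{ii,ii}\ge\varepsilon^4,\qquad (P^4)_{ii,ii}\ge\varepsilon^{16}.
\]
Since $P^4\ge0$, its trace is at least $\varepsilon^{16}k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Put $P:=(\Gamma^{j-1})^\tau$. Then $\tr\Gamma^j=\tr PR$. Since $0\le R\le I$ and $\tr R=\|T\|^2\le n$, H\"older's inequality gives
\[
\varepsilon n\ \le\ |\tr PR|\ \le\ (\tr P^4)^{1/4}\,n^{3/4}.
\]
So $\tr P^4\ge\varepsilon^4n$, and Proposition~\ref{prop:main} applies.
\end{proof}

\section{Bounds on the best rank-one approximation ratio}\label{sec:ratio}

In this section we prove Theorem~\ref{thm:ratio}. The lower bound comes from the second and third moments of a random slice, which are traces of powers of $R+\Gamma$. The matrices $R$ and $\Gamma$ are defined by \eqref{eq:U} in any format, and padding a tensor with zeros changes none of the traces below.

\begin{prop}\label{prop:traces}
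Along any sequence of tame tensors $T\in(\R^n)^{\otimes3}$ with $\|T\|_\infty\to0$,
\[
\tr(R+\Gamma)^2\ \ge\ \tfrac12\tr R^2-o(n),\qquad \tr(R+\Gamma)^3\ \ge\ \tfrac14\tr R^3-o(n).
\]
\end{prop}

\begin{prop}\label{prop:lower}
Fix $t\ge1$, let $r\le s\le n\le tr$ with $r\to\infty$, and put $\alpha:=s/n$. Then
\[
rs\,\cA(\R^{(r,s,n)})^2\ \ge\ 1+\max\big\{\alpha^{2/3},\tfrac12\alpha^{1/2}\big\}-o(1).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:traces}]
By Theorem~\ref{thm:odd}, $\tr\Gamma^j=o(n)$ for every odd $j\ge3$. Since $R\ge0$, the second inequality follows from the identity
\[
\tr(R+\Gamma)^3\ =\ \tr\Gamma^3+\tfrac14\tr R^3+3\tr\big[R\,(\Gamma+R/2)^2\big].
\]

For the first, fix $\eta>0$ and put $\phi(y):=\max\{y-\eta,0\}$. The function $(\phi(y)^2-\phi(-y)^2)/y^2$ is odd and continuous on $[-1,1]$, so it is a uniform limit of odd polynomials. Since $\|\Gamma\|_\op\le1$ and $\tr\Gamma^2\le n$, it follows that
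\[
\|\phi(\Gamma)\|^2-\|\phi(-\Gamma)\|^2\ =\ o(n).
\]
The sum of these two squares is at most $\|\Gamma\|^2=\|R\|^2$. Using $\Gamma\ge-\phi(-\Gamma)-\eta I$, we get
\[
\tr R\Gamma\ \ge\ -\|R\|\,\|\phi(-\Gamma)\|-\eta n\ \ge\ -\|R\|^2/\sqrt2-\eta n-o(n).
\]
As $\eta$ is arbitrary and $2-\sqrt2\ge\frac12$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $T\in\R^{(r,s,n)}$ be a minimizer with $\|T\|_\infty=1$, and put $\nu:=\|T\|^2/(rs)$. We must bound $1/\nu$ from below. For a unit vector $x\in\R^r$, let $T_x:\R^s\to\R^n$ be the contraction of $T$ with $x$. Then $T_x^{\mathsf T}T_x\le I$. Let $\mathfrak x$ be uniform on the sphere and $M:=\E\,T_{\mathfrak x}^{\mathsf T}T_{\mathfrak x}$. The eigenvalues of $M$ lie in $[0,1]$ and have mean $\nu$.

Fix $\theta>0$ and put
\[
D:=\big((1+\theta)I-M\big)^{-1/2},\qquad Q:=DMD,\qquad Z_x:=D\,(T_x^{\mathsf T}T_x-M)\,D.
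\]
Then $Z_x\le I$ and $\E Z_{\mathfrak x}=0$. By convexity, $\tr Q\ge sb$, where $b:=\nu/(1+\theta-\nu)$.

Let $c_j:=\frac1s\E\tr Z_{\mathfrak x}^{\,j}$. The polynomials $(z-1)(z+\frac12)^2$ and $(z-1)(z+1)^2$ are nonpositive for $z\le1$. Evaluating them at $Z_{\mathfrak x}$ gives
\begin{equation}\label{eq:cupper}
c_3\ \le\ \tfrac14,\qquad c_2+c_3\ \le\ 1.
\end{equation}

Let $T'$ be the tensor with slices $T_xD$, and let $R$ and $\Gamma$ now denote its matrices. We have $\|T'\|_\infty\le\theta^{-1/2}$, so each flattening of $T'$ has operator norm at most $\sqrt{n/\theta}$. Thus $\sqrt{\theta/n}\,T'$ is tame and has spectral norm at most $n^{-1/2}$. Rescaling Proposition~\ref{prop:traces} gives
\[
\tr(R+\Gamma)^2\ \ge\ \tfrac12\tr R^2-o(n^3),\qquad \tr(R+\Gamma)^3\ \ge\ \tfrac14\tr R^3-o(n^4).
\]
Moreover, $R\geq0$ has rank at most $n$ and trace $r\tr Q\ge rsb$. Hence $\tr R^j\ge(rsb)^j/n^{j-1}$ for $j=2,3$.

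Put $Y:=\frac12(R+\Gamma)-I\otimes Q$. Each entry of $Z_x$ has the form $x^{\mathsf T}Y_{jl}\,x$, where the $r\times r$ blocks $(Y_{jl})_{ik}:=Y_{ij,kl}$ are symmetric and traceless. The standard formulas for the moments of such quadratic forms on the sphere give
\[
c_2\ =\ \frac{2\tr Y^2}{s\,r(r+2)},\qquad c_3\ =\ \frac{8\tr Y^3}{s\,r(r+2)(r+4)}.
\]
For fixed $\theta$, the matrices $R$ and $\Gamma$ have operator norm $O(n)$ and Frobenius norm $O(n^{3/2})$, while $\|I\otimes Q\|=O(n)$. So $\tr(2Y)^j=\tr(R+\Gamma)^j+O(n^{j+1/2})$ for $j=2,3$. Since $r\ge n/t$, we obtain
\[
c_2\ \ge\ \tfrac14\alpha b^2-o(1),\qquad c_3\ \ge\ \tfrac14\alpha^2b^3-o(1).
\]
Comparison with \eqref{eq:cupper} shows that $\alpha^2b^3\le1+o(1)$ and $\alpha b^2\le4+o(1)$. Therefore
\[
\frac{1+\theta}\nu\ =\ 1+\frac1b\ \ge\ 1+\max\big\{\alpha^{2/3},\tfrac12\alpha^{1/2}\big\}-o(1).
\]
Finally, let $\theta\to0$.
\end{proof}

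\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Given $T\in\R^{\mathbf n}$, fix its first $d-3$ indices so that the resulting tensor $T'$ of order three has the largest Frobenius norm. Then $\|T\|^2\le n_1\cdots n_{d-3}\|T'\|^2$ and $\|T'\|_\infty\le\|T\|_\infty$. The lower bound now follows from Proposition~\ref{prop:lower}.

For the upper bound we use the Chevet--Gordon inequality \cite{Gordon}. It states that, for a compact set $X$ of unit vectors, a standard Gaussian matrix $\mathfrak G$ with $m$ rows and a standard Gaussian vector $\mathfrak g$,
\[
\E\max_{u\in X}\|\mathfrak Gu\|\ \le\ \sqrt m+\E\max_{u\in X}\langle\mathfrak g,u\rangle .
\]
By induction on $d$, a standard Gaussian tensor $\mathcal T\in\R^{\mathbf n}$ satisfies $\E\|\mathcal T\|_\infty\le\sum_j\sqrt{n_j}$. Also $\E\|\mathcal T\|\ge\sqrt{n_1\cdots n_d-1}$. The claim follows from $\cA(\R^{\mathbf n})\le\E\|\mathcal T\|_\infty/\E\|\mathcal T\|$.

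The particular cases use $\sqrt{1+y/2}\ge1+y/5$ for $0\le y\le1$.
\end{proof}

\appendix
\section{Appendix: proof of \eqref{eq:moments}}\label{app}

We use the formula
\[
\int(xx^*)^{\otimes k}\,dx\ =\ \frac1{n(n+1)\cdots(n+k-1)}\sum_{\pi\in S_k}\pi,
\]
where $\pi$ permutes the tensor factors. The case $k=2$ gives the identity in \eqref{eq:moments}. In this appendix, $\tau$ denotes transposition on the system $A$. The case $k=3$ gives
\[
n(n+1)(n+2)\int xx^*\otimes J_x^2\,dx\ =\ I\otimes\bar J^{\,2}+I\otimes\tr_AJ^2+J(I\otimes\bar J)+(I\otimes\bar J)J+J^2+\big((J^\tau)^2\big)^\tau .
\]
Since $0\le J\le I$ and $\bar J\le I$, each of the first five terms has operator norm at most one.

For the last term, put $Y:=(J^\tau)^2\ge0$. Then $\tr_AY=\tr_AJ^2\le I$. Let $e_{ij}$ be the matrix units on $A$ and $K^\pm_{ij}:=(e_{ij}\pm e_{ji})\otimes I$. We have
\[
I\otimes\tr_AY\pm Y^\tau\ =\ \frac12\sum_{i,j}K^\pm_{ij}\,Y\,(K^\pm_{ij})^*\ \ge\ 0.
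\]
Hence $\|Y^\tau\|_\op\le1$, and the inequality in \eqref{eq:moments} follows.

\end{document}
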